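\documentclass[12pt,letterpaper]{article}
\usepackage{geometry,enumitem,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\noindent{\em Proof [#1]:} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Volunteers Can Replace the Scheduler in a Question-Answering Forum, and at What Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negi and Yilmaz showed that a Question Answering (QA) forum achieves capacity if each expert is sent to the topic that maximizes queue length times answering rate. We ask how far this scheduler can be improved. Suppose that experts ignore queue lengths, and that each picks the waiting request she believes she can answer fastest, with i.i.d.\ multiplicative errors drawn afresh in every slot. Such volunteers achieve full capacity in every forum if and only if the errors are unbounded with a rapidly varying tail, as exponential and lognormal errors are. For power-law errors, we find the exact capacity and the sharp worst-case loss. We then prove a lower bound for all schedulers in which experts choose by scoring requests independently, using a common rule based on their own answering rate and the queue length. This class contains both of the above rules. At a fraction $1-\eps$ of capacity, with small $\eps$, $n\geq\eps^{-4}$ experts, Bernoulli arrivals, rates in $[1/2,1]$ and arbitrarily many topics, the best worst-case backlog in the class is $n^{\Theta(1/\eps)}$.
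\end{abstract}

{\bf Keywords}: question answering, scheduling, random utility, extreme values.

\section{Introduction}

In today's QA forums, volunteers decide for themselves which questions to answer. Negi and Yilmaz \cite{negi} modeled a forum as a queuing system, replaced the volunteers by scheduled experts, and calculated the resulting capacity $\lambda^*$. Their Greedy scheduler, of the MaxWeight type \cite{tassiulas}, is {\em federated}: each expert ranks the requests using only the queue lengths and her own answering rates. They offer $\lambda^*$ as an upper bound for volunteer forums, and their uncoordinated baseline indeed does worse in simulations. Their guarantee also weakens when the rates are misjudged.

Simply dropping the queue lengths does not work. Experts who take the easiest waiting request follow a static priority rule of the $c\mu$ type, and such rules can be unstable below capacity \cite{harrison,krishnasamy}. Human choices, however, are usually modeled as noisy \cite{luce,mcfadden}, and random choice is known to behave well in some related settings. Random order of service preserves the stability region for identical servers with independent job copies \cite{anton}. Closest to our work, Cohen and Panigrahi \cite{cohen} split divisible jobs among unrelated machines in proportion to a power of the rates, times a learned parameter for each machine. They show that parameters equalizing the loads exist, and that the split becomes optimal as the power grows. Their problem has no queues, and the parameters must be supplied to the algorithm.

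This paper shows that noise can do the work of the scheduler. A long queue gives a volunteer many chances to find a request that looks easy, and so it attracts her even though she never counts it. We determine exactly which error distributions make this effect achieve $\lambda^*$ in every forum (Theorem \ref{thm:full}). For power-law errors we compute the capacity, and a lower bound on it that is attained (Theorem \ref{thm:power}). Finally, we consider forums with Bernoulli arrivals and rates in $[1/2,1]$. There, suitably noisy volunteers have a backlog bound that is independent of the number of topics, but exponential in $1/\eps$ at load $(1-\eps)\lambda^*$ (Theorem \ref{thm:upper}). For small $\eps$ and sufficiently many experts, no replacement for the Greedy reward that is built from the same two inputs can avoid both of these dependences, even if it is randomized independently across requests and adapted to the whole history (Theorem \ref{thm:lower}).

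\section{Model}

We use the model of \cite{negi}, with each expert handling one request per slot. There are $m$ topics $x$ and $n$ experts $i$. At the end of each slot, $a_x$ requests arrive in topic $x$. Arrivals are i.i.d.\ in time and independent across topics, with mean $\lambda p(x)$ and finite variance, where $p>0$ is a p.m.f. Expert $i$, working on topic $x$, succeeds in that slot with probability $q_i(x)$, and $\max_i q_i(x)>0$ for every $x$. Unanswered requests return to their queues. We write $Q_x$ for the queue length at the start of a slot, $|Q|=\sum_xQ_x$, $d_x$ for the departures, and $\Delta$ for the change over one slot. Expectations of one-slot quantities are conditional on the past.

The coordination capacity of \cite{negi} is given by
\begin{equation}
\frac1{\lambda^*}=\max\Big\{\sum_x p(x)\min_{i:\,q_i(x)>0}\frac{\alpha_i}{q_i(x)}\ :\ \alpha_i\geq0,\ \sum_i\alpha_i=1\Big\}. \label{eqn:cap}
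\end{equation}
We note two consequences of this formula. Taking $\alpha_i\propto\max_xq_i(x)w_x$ gives
\begin{equation}
\lambda^*\sum_xp(x)w_x\leq\sum_i\max_xq_i(x)w_x\qquad\mbox{for all }w\geq0. \label{eqn:dual}
\end{equation}
Next, suppose each topic is {\em owned} by one of the experts with the highest rate on it. Then
\begin{equation}
\sum_{x\mbox{\scriptsize\ owned by }i}\frac{\lambda p(x)}{q_i(x)}=s\ \mbox{ for all }i\qquad\Longrightarrow\qquad\lambda=s\lambda^*, \label{eqn:own}
\end{equation}
because the sum in \eqref{eqn:cap} is at most $s/\lambda$, with equality at $\alpha_i\equiv1/n$.

A Markov chain of queue lengths is {\em stable} if some finite set is reached (or revisited) in finite mean time from every state. This is positive recurrence when the chain is irreducible. It follows from Foster's criterion, and it implies that a stationary distribution exists \cite{bremaud}.

{\bf Volunteer rule}: In each slot, each expert $i$ forms an estimate $q_i(x)\xi$ for each waiting request, where $x$ is its topic. The errors $\xi>0$ are i.i.d.\ across experts, requests and slots, with tail $G(y)=P(\xi>y)$. She works on the request with the largest positive estimate, breaking ties uniformly, and idles if there is none. Experts who pick the same request work independently, and the request leaves if any of them succeeds.

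There is no communication, and duplicate answers are wasted. Let $\mu_x=\sum_iq_i(x)P(i\mbox{ picks topic }x)$. By symmetry and independence, each request in topic $x$ leaves with probability at least $1-e^{-\mu_x/Q_x}$. Hence, for $Q_x\geq1$,
\begin{equation}
\mu_x-\frac{n^2}{2Q_x}\leq E[d_x]\leq\mu_x. \label{eqn:collide}
\end{equation}

\section{Volunteer Capacity}

Call $G$ {\em rapidly varying} if $G(y)>0$ for all $y$, and $G(\tau y)/G(y)\to0$ as $y\to\infty$ for every $\tau>1$. Exponential, gamma and lognormal errors qualify, however small their variance.

\begin{theorem}
\label{thm:full}
The Volunteer rule has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is rapidly varying, every forum is stable at every $\lambda<\lambda^*$.
\item If $G$ is not rapidly varying, some forum with $n=m=2$ and $\lambda<\lambda^*$ is not stable.
\item If $\xi$ is bounded, then for each $n\geq2$ there is a forum with $n$ experts and $\lambda=\frac{\ln n}{n-1}\lambda^*$ in which $|Q|\to\infty$ almost surely.
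\end{enumerate}
\end{theorem}

Thus, volunteers who know their rates exactly may achieve only a vanishing fraction of capacity, while an arbitrarily small lognormal error restores all of it. The errors studied in \cite{negi} behave differently because they are fixed for each topic.

\medskip
\begin{proofof}{Theorem \ref{thm:full}}
{\em (a)} Let $M_N$ be the largest of $N$ errors, let $w(N)=\min\{y:P(M_N\leq y)\geq1/2\}$, and set $M_0=w(0)=0$. Then $w$ is nondecreasing and unbounded. We first recall why $M_N$ concentrates, a fact due to Gnedenko \cite{gnedenko}. By definition, $NG(w(N))\leq\ln2$, while $NG(y)>1/2$ for $y<w(N)$, and in particular for $y=w(N)/\sqrt\tau$. Rapid variation therefore gives $NG(\tau w(N))\to0$ and $NG(w(N)/\tau)\to\infty$ for every $\tau>1$. So $M_N/w(N)\to1$ in probability.

Since $M_{2N}$ is the larger of two copies of $M_N$, we get $w(2N)/w(N)\to1$. Hence $w(N+a)/w(N)\to1$ for each fixed integer $a$. Also, for large $N$, repeated doubling gives $w(N+a)\leq2(1+a)w(N)$ for all $a\geq0$.

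We now use the usual Lyapunov function for MaxWeight with weight function $w$ \cite{eryilmaz}, namely $V=\sum_x\sum_{N\leq Q_x}w(N)$. It satisfies
\[
\Delta V\leq\sum_x\big[a_xw(Q_x+a_x)-d_xw((Q_x-n)^+)\big].
\]
Put $W=\max_xw(Q_x)$ and let $|Q|\to\infty$. Any finite function of $Q_x$ that is $o(w(Q_x))$ as $Q_x\to\infty$ is uniformly $o(W)$. So dominated convergence, the finite variance of $a_x$, and \eqref{eqn:collide} give
\begin{equation}
E[\Delta V]\leq\sum_x(\lambda p(x)-\mu_x)w(Q_x)+o(W). \label{eqn:drift}
\end{equation}
The best estimate of expert $i$ in topic $x$ is distributed as $q_i(x)M_{Q_x}$, so it differs from $q_i(x)w(Q_x)$ by $o(W)$ in probability. The topic she picks therefore maximizes $q_i(x)w(Q_x)$ up to $o(W)$ in probability. As these quantities lie in $[0,W]$, the same holds in expectation:
\[
\sum_x\mu_xw(Q_x)\geq\sum_i\max_xq_i(x)w(Q_x)-o(W).
\]
By \eqref{eqn:dual}, $E[\Delta V]\leq-(\lambda^*-\lambda)W\min_xp(x)+o(W)$, and Foster's criterion applies.

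{\em (c)} Let $\xi\leq b$, $m=n$ and $s=\ln n/(n-1)\in(1/n,1)$. Expert $i<n$ has rate $1$ on topic $i$ and $0$ elsewhere. Expert $n$ has a small rate $v$ on topic $n$, and rate $1$ on the other, easy, topics. Arrivals are Bernoulli, with mean $s$ in each easy topic and $sv$ in topic $n$. By \eqref{eqn:own}, $\lambda=s\lambda^*$.

A slot brings no easy request with probability $(1-s)^{n-1}\leq1/n$. After any other slot, expert $n$ picks topic $n$ with probability at most $P(\xi\leq vb)$. By the strong law for bounded martingale differences, the long-run departure rate of topic $n$ is at most $v(1/n+P(\xi\leq vb))$. For small $v$ this is below $sv$, so $Q_n\to\infty$.

{\em (b)} By (c), we may assume $\xi$ is unbounded. Then there are $\tau>1$, $c>0$ and a sequence of $y\to\infty$ with $G(\tau y)\geq cG(y)$. Let $q_i(i)=1/2$, let the two other rates be $1/(2\tau)$, and let the arrivals be Bernoulli with mean $(1-\eps)/2$, where $\eps\leq1/2$. Then $\lambda=(1-\eps)\lambda^*$. The increment $D=\Delta|Q|$ always satisfies $|D|\leq2$, $E[D]\geq-\eps$ and $E[D^2]\geq\mathrm{Var}(a_1+a_2)\geq1/4$.

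Take a large $y$ in the sequence and let $N=\lceil1/G(y)\rceil$. Suppose $N\leq|Q|\leq4N$, with $Q_2\geq Q_1$, say. Expert 1 picks topic 2 if one of her errors there exceeds $\tau y$ and none in topic 1 exceeds $y$. This has probability at least $(1-e^{-c/2})(1-G(y))^{2N}$, which is bounded away from zero. So $E[D]\geq\delta-\eps$ throughout this band, for some $\delta>0$ independent of $y$ and $\eps$.

Fix $\theta\in(0,1/2)$ with $2(e^{4\theta}-1)\leq\delta/2$, and then set $\eps=\min\{\delta/2,\theta/32\}$. Consider the bounded function
\[
f(Q)=\int_0^{\min\{|Q|,4N\}}\phi(z)\,dz,\qquad\phi(z)=\exp\big(\min\{\theta z,\ 6\theta N-2\theta z\}\big).
\]
If $|Q|\leq2N-2$, the inequality $e^z\geq1+z+z^2/4$ for $|z|\leq1$ gives $E[\Delta f]\geq e^{\theta|Q|}(\theta/16-\eps)\geq\theta/32$. If $2N-2<|Q|\leq4N-2$, then, as $\ln\phi$ is $2\theta$-Lipschitz,
\[
E[\Delta f]\geq\phi(|Q|)\big(E[D]-2(e^{4\theta}-1)\big)\geq0.
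\]
In all other states, $\Delta f\geq-2e^{8\theta-2\theta N}$. Under a stationary distribution $\Delta f$ has mean zero, so $(\theta/32)P(|Q|\leq2N-2)\leq2e^{8\theta-2\theta N}$. Letting $y\to\infty$ shows that no such distribution exists.
\end{proofof}

The argument extends to the collaboration mode of \cite{negi}, where each feasible set $S$ of at most $K$ experts has rates $q_S(x)$. Its capacity $\lambda^*_{collab}$ is given by \eqref{eqn:cap} with sets in place of experts, under the constraint $\sum_{S\in I}\alpha_S\leq1$ for every family $I$ of disjoint feasible sets.

\begin{lemma}
\label{lem:collab}
Let each feasible set draw its own independent errors, with $G$ rapidly varying, and select a request by the Volunteer rule. Let sets form in decreasing order of their best estimates, skipping any set with a member already taken. Then every $\lambda<\lambda^*_{collab}/K$ is stable.
\end{lemma}

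This is the guarantee stated in \cite{negi} for the Two-phase Greedy scheduler, now obtained without queue lengths.

\medskip
\begin{proofof}{Lemma \ref{lem:collab}}
Let $\alpha_S=\max_xq_S(x)w(Q_x)$. As for \eqref{eqn:dual}, some disjoint family $I$ has $\sum_{S\in I}\alpha_S\geq\lambda^*_{collab}\sum_xp(x)w(Q_x)$. Each set in $I$ meets a formed set whose best estimate is at least as large, and each formed set meets at most $K$ sets in $I$. As before, the best estimate of $S$ in topic $x$ is $q_S(x)w(Q_x)+o(W)$ in probability. So, with $\mu_x$ the expected total rate of the formed sets working on $x$, we get $\sum_x\mu_xw(Q_x)\geq K^{-1}\sum_{S\in I}\alpha_S-o(W)$. Given the formed sets and their topics, their requests are independent and uniform within topics. Hence \eqref{eqn:collide} and \eqref{eqn:drift} still hold, and Foster's criterion applies.
\end{proofof}

\section{Capacity with Power-Law Errors}

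We return to experts who work alone, and suppose that $G(\tau y)/G(y)\to\tau^{-\beta}$ for all $\tau>0$, where $\beta>0$. The main example is the Fr\'echet law $P(\xi\leq y)=\exp(-y^{-\beta})$. For it, an expert picks each request with probability exactly proportional to $q_i(x)^\beta$, which is the logit model of \cite{luce,mcfadden}. For a vector $u\geq0$, with the convention $0/0=0$, define
\[
Z_i(u)=\sum_xu_xq_i(x)^\beta,\qquad
\nu_x(u)=\sum_i\frac{u_xq_i(x)^{\beta+1}}{Z_i(u)},\qquad
\lambda_\beta=\sup_{u>0}\min_x\frac{\nu_x(u)}{p(x)}.
\]

\begin{theorem}
\label{thm:power}
With such errors, the following hold in every forum.
\begin{enumerate}[label=(\alph*)]
\item The Volunteer rule is stable if $\lambda<\lambda_\beta$. If $\lambda>\lambda_\beta$, then from some initial states, $|Q|\to\infty$ with positive probability.
\item With $k=\min\{n,m\}$, we have $\lambda_\beta\geq\rho_k\lambda^*$, where
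\[
\rho_k=\min_{0\leq\tau\leq1}\frac{1+(k-1)\tau^{\beta+1}}{1+(k-1)\tau^\beta}\ \in\ \big[k^{-1/(\beta+1)},\ 2k^{-1/(\beta+1)}\big].
\]
\end{enumerate}
For every $k$ and $\beta$, some forum with $n=m=k$ has $\lambda_\beta=\rho_k\lambda^*$.
\end{theorem}

For example, $\beta=1$ gives $\rho_k=2/(1+\sqrt k)$. So nine volunteers who pick requests in proportion to their answering rates always achieve at least half of capacity. They achieve exactly half when there are nine equally frequent topics and each volunteer is four times faster on her own one.

We will use the following comparison, immediate from the definition. If $c>0$ and $u_x>0$, then
\begin{equation}
u'\geq cu\ \mbox{ and }\ u'_x\leq\kappa cu_x\qquad\Longrightarrow\qquad\nu_x(u')\leq\kappa\nu_x(u). \label{eqn:mono}
\end{equation}
Call $u>0$ {\em balanced} if $\nu(u)=\lambda'p$ for some $\lambda'$. Necessarily $\lambda'=\lambda_\beta$, by applying \eqref{eqn:mono} to any $u'>0$ at a topic minimizing $u'_x/u_x$. The first half of the next lemma is a form of the canonical allocation of \cite{cohen}.

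\begin{lemma}
\label{lem:balance}
If all rates are positive, a balanced vector exists. In general, some nonzero $u\geq0$ has $\nu_x(u)\leq\lambda_\beta p(x)$ for all $x$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:balance}}
For positive rates, $h_x(u)=\sum_iq_i(x)^{\beta+1}/Z_i(u)$ is positive and continuous on the simplex. The map sending $u$ to the normalization of $(p(x)/h_x(u))_x$ has a fixed point by Brouwer's theorem, and that point is balanced.

In general, replace the zero rates by $\delta$, and let $u^\delta$ in the simplex be balanced for the new rates, with value $\lambda^\delta$. Restoring the zeros lowers each $Z_i$ and removes terms of size at most $\delta$. So $\nu_x(u^\delta)\geq\lambda^\delta p(x)-n\delta$, whence
\begin{equation}
\limsup_{\delta\to0}\lambda^\delta\leq\lambda_\beta. \label{eqn:limit}
\end{equation}
Let $u$ be a limit point of $u^\delta$. Each nonzero term of $\nu_x(u)$ is the limit of the corresponding term for the perturbed rates. Hence $\nu_x(u)\leq\lambda_\beta p(x)$.
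\end{proofof}

\begin{proofof}{Theorem \ref{thm:power}}
{\em (a)} We first show that $E[d_x]-\nu_x(Q)\to0$ as $Q_x\to\infty$, uniformly in the other queues. Fix $i$ with $q_i(x)>0$, consider only topics $y$ with $q_i(y)>0$, and let $N\geq Q_x$ be their total queue length. Pass to a subsequence on which $Q_y/N\to s_y$. By regular variation, there are $b_N$ with $NG(b_Nz)\to z^{-\beta}$ for all $z>0$ \cite{gnedenko}. Divided by $b_N$, her best estimates in these topics converge to independent variables with distribution functions $\exp(-s_yq_i(y)^\beta z^{-\beta})$. Their $(-\beta)$th powers are exponential with rates $s_yq_i(y)^\beta$. So she picks topic $x$ with probability $Q_xq_i(x)^\beta/Z_i(Q)+o(1)$, and \eqref{eqn:collide} gives the claim.

Let $\lambda<\lambda_\beta$. Choose $u>0$ and $\eta>0$ with $\nu_x(u)/(1+\eta)\geq\lambda p(x)+2\eta$ for all $x$. Put $z_x=Q_x/u_x$ and $V=\|z\|_r$. If $z_x\geq\max z/(1+\eta)$, then \eqref{eqn:mono} gives $\nu_x(u)\leq(1+\eta)\nu_x(Q)$, so $E[\Delta Q_x]\leq-\eta$ for large $|Q|$. The remaining topics have $E[\Delta Q_x]\leq\lambda$. The derivative $\partial V/\partial Q_x=(z_x/V)^{r-1}/u_x$ is at least $1/(mu_x)$ at the largest $z_x$, and at most $(1+\eta)^{1-r}/u_x$ at the remaining topics. So, for a large fixed $r$, we have $\nabla V\cdot E[\Delta Q]\leq-c<0$ for large $|Q|$. The gradient is bounded, and a bounded displacement changes it by $o(1)$ as $V\to\infty$. By dominated convergence, $E[\Delta V]\leq-c+o(1)$, and the chain is stable.

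Let $\lambda>\lambda_\beta$. Take $u$ from the second half of Lemma \ref{lem:balance}, and $\eta>0$ with $\lambda p(x)\geq(1+\eta)\nu_x(u)+2\eta$ for all $x$. Using only topics with $u_x>0$, put $z_x=Q_x/u_x$ and $U=(\sum_xz_x^{-r})^{-1/r}\leq\min z$. If $z_x\leq(1+\eta)\min z$, then \eqref{eqn:mono} gives $E[\Delta Q_x]\geq\eta$ for large $U$. The remaining topics have $E[\Delta Q_x]\geq-n$. The derivative $(U/z_x)^{r+1}/u_x$ is at least $1/(m^2u_x)$ at the smallest $z_x$, and at most $(1+\eta)^{-r-1}/u_x$ at the remaining topics. As above, for a large fixed $r$, $E[\Delta U]\geq c>0$ whenever $U$ is at least some $U_0$.

The increments of $U$ have uniformly bounded second moments. By Kolmogorov's inequality on dyadic time blocks, there is a constant $C_0$ such that, from any state, the martingale part of $U$ stays above $-C_0-ct/2$ at all times $t$ with probability at least $1/2$. Starting from $U\geq U_0+C_0$, induction shows that on this event $U\geq U_0+ct/2$ after $t$ slots.

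{\em (b)} For every $k$ and $z\in[0,\infty)^k$,
\begin{equation}
\sum_jz_j^{\beta+1}\geq\rho_k\,(\max_jz_j)\sum_jz_j^\beta. \label{eqn:rho}
\end{equation}
To see this, scale so that $z_1=\max z=1$, and average the inequality $1-\rho_k+(k-1)(\tau^{\beta+1}-\rho_k\tau^\beta)\geq0$ over $\tau=z_2,\ldots,z_k$.

Raising rates cannot lower $\lambda^*$, so by \eqref{eqn:limit} we may assume all rates are positive. Let $u$ be balanced. Put $\alpha_i=Z_i(u)^{1/(\beta+1)}$ and $z_{ix}=q_i(x)/\alpha_i$. Then $\sum_xu_xz_{ix}^\beta=\alpha_i$ and $u_x\sum_iz_{ix}^{\beta+1}=\lambda_\beta p(x)$. By \eqref{eqn:rho} and \eqref{eqn:cap},
\[
\rho_n\sum_i\alpha_i=\sum_xu_x\,\rho_n\sum_iz_{ix}^\beta\leq\sum_x\frac{\lambda_\beta p(x)}{\max_iz_{ix}}\leq\frac{\lambda_\beta}{\lambda^*}\sum_i\alpha_i.
\]
So $\lambda_\beta\geq\rho_n\lambda^*$. Next, put $w_x=u_x^{1/\beta}$. By \eqref{eqn:rho} and \eqref{eqn:dual},
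\[
\lambda_\beta\sum_xp(x)w_x=\sum_i\frac{\sum_x(q_i(x)w_x)^{\beta+1}}{\sum_x(q_i(x)w_x)^\beta}\geq\rho_m\lambda^*\sum_xp(x)w_x.
\]
So also $\lambda_\beta\geq\rho_m\lambda^*$. The lower bound on $\rho_k$ follows from H\"older's inequality, which gives $\sum z_j^\beta\leq k^{1/(\beta+1)}\sum z_j^{\beta+1}$ when $\max z=1$. The upper bound follows by taking $\tau=k^{-1/(\beta+1)}$.

Finally, let $n=m=k$, let $p$ be uniform, let $q_i(i)=1$, and let all other rates equal a minimizing $\tau$. Then $\lambda^*=k$ by \eqref{eqn:own}. The uniform vector is balanced with $\nu_x=\rho_k$, so $\lambda_\beta=k\rho_k$.
\end{proofof}

\section{Backlog}

The {\em backlog} of a scheduler is $B=\limsup_T\frac1T\sum_{t\leq T}E|Q(t)|$, starting from empty queues. In this section, all rates lie in $[1/2,1]$, each $a_x$ is Bernoulli, and $\lambda\leq(1-\eps)\lambda^*$.

The Greedy scheduler of \cite{negi} tentatively gives expert $i$ a topic maximizing $q_i(x)Q_x$, and then deletes assignments in excess of $Q_x$. A deleted assignment has reward below $n$. So \eqref{eqn:dual} gives $E[\Delta\sum_xQ_x^2]\leq4n^2-\eps n\max_xQ_x$, and hence $B\leq4nm/\eps$. This bound deteriorates as topics are classified more finely. Volunteers can remove the dependence on $m$.

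\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $n\geq2$ and $0<\eps\leq1/2$. In every forum with rates in $[1/2,1]$, Bernoulli arrivals and $\lambda\leq(1-\eps)\lambda^*$, the Volunteer rule with Fr\'echet errors of index $\beta=2\ln n/\eps$ has $B\leq n^{C/\eps}$.
\end{theorem}

\begin{proofof}{Theorem \ref{thm:upper}}
Let $\eta=\eps/20$, and let $\Gamma$ stand for a bound of the form $n^{O(1/\eps)}$, which may change at each occurrence. Note that $2^\beta$ and $1/\eta$ are at most $\Gamma$. By Theorem \ref{thm:power}(b), $\lambda_\beta\geq(1-\eps/2)\lambda^*$, so $\lambda\leq(1-10\eta)\lambda_\beta$.

Let $u$ be balanced with $\sum_xu_x=1$, so that $u_xh_x=\lambda_\beta p(x)$ for $h_x=h_x(u)$. Since $Z_i(u)\in[2^{-\beta},1]$, we have $h_x\in[1/\Gamma,\Gamma]$. Sort the topics into $J\leq\Gamma$ bins $b$, with numbers $g_b$ such that $g_b\leq h_x\leq(1+\eta)g_b$ for $x\in b$. Define
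\[
z_{ib}=\frac{\sum_{x\in b}Q_xq_i(x)^\beta}{\sum_{x\in b}u_xq_i(x)^\beta+\eta Z_i(u)/J},\qquad A=\max_{i,b}z_{ib},\qquad V=\|z\|_r.
\]
The denominators lie in $[1/\Gamma,2]$, so $A$, $V$ and $|Q|$ agree up to factors of $\Gamma$. Summing over bins gives $Z_i(Q)\leq(1+\eta)AZ_i(u)$. So a request in bin $b$ leaves with probability at least $1-\exp(-g_b/((1+\eta)A))$. This is at least $(1-2\eta)g_b/A$ once $A\geq A_0=\max_bg_b/\eta$. Also, $\lambda p(x)\leq(1-9\eta)u_xg_b$ for $x\in b$. Therefore, for $A\geq A_0$,
\[
E[\Delta z_{ib}]\leq g_b\big(1-9\eta-(1-2\eta)z_{ib}/A\big).
\]
This is at most $-6\eta g_b$ if $z_{ib}\geq(1-\eta)A$, and at most $g_b$ for the remaining coordinates. The derivative $(z_{ib}/V)^{r-1}$ is at least $1/(nJ)$ at the largest coordinate, and at most $(1-\eta)^{r-1}$ at the remaining ones. So some $r$ with $2\leq r\leq\Gamma$ makes $\nabla V\cdot E[\Delta z]\leq-1/\Gamma$ whenever $A\geq A_0$.

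The second derivative of $\|\cdot\|_r^2$ in a direction $e$ is at most $2(r-1)\|e\|_r^2$. Moreover, $\lambda\leq n$ gives $E\|\Delta z\|_r^2\leq\Gamma E[(n+\sum_xa_x)^2]\leq\Gamma$. Since $A_0\leq\Gamma$, we obtain $E[\Delta(V^2)]\leq\Gamma-|Q|/\Gamma$ in every state. Summing over time gives $B\leq\Gamma$.
\end{proofof}

One might hope that a better reward would combine the merits of these two bounds. We show that this is impossible in the following class.

{\bf Scoring scheduler}: At the start of each slot, the scheduler chooses a family of distributions $F_{q,N}$ on the reals. The choice may depend on the entire history and on all parameters of the forum. Each expert $i$ gives each waiting request, in topic $x$, an independent score with distribution $F_{q_i(x),Q_x}$. She works, if at all, in the topic of her top-scoring request, with ties broken uniformly.

The Greedy scheduler with uniform tie-breaking uses the score $qN$, and the Volunteer rule uses $q\xi$. Any other function of $q$ and $N$ is allowed, with or without noise, and it need not be monotone.

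\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following holds whenever $0<\eps\leq\eps_0$, $n\geq\eps^{-4}$ and $m$ is a multiple of $n$. There is a forum with $n$ experts, $m$ topics, rates in $[1/2,1]$, Bernoulli arrivals and $\lambda=(1-\eps)\lambda^*$, in which every Scoring scheduler has
\[
B\geq\min\{\eps m/4,\ n^{c/\eps}\}.
\]
In the same forum, a scheduler outside this class has $B\leq3n/\eps$.
\end{theorem}

The idea is that, with many topics and a small backlog, most requests are alone in their queues. Their scores then depend only on the rates. Each expert can prefer her own specialty only if requests become geometrically more numerous as they get harder.

\medskip
\begin{proofof}{Theorem \ref{thm:lower}}
{\em The forum.} Let $L=\lfloor1/(2500\eps)\rfloor\geq8$, and define rates $v_j=2^{-j/L}$ for the {\em levels} $j=1,\ldots,L$. For each pair of levels $j<k$, with {\em gap} $\ell=k-j$, give $n_\ell=\lfloor n/(2L\ell^2)\rfloor$ experts the type $(j,k)$. This uses fewer than $n$ experts, as $\sum\ell^{-2}<2$. The others get type $(1,2)$, but are not counted among the experts of that pair. Since $n\geq\eps^{-4}$,
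\[
n_\ell\geq n/(4L\ell^2)\geq4n^{1/4}.
\]
Each expert owns $m/n$ topics. If her type is $(j,k)$, her rate on them is $v_j$, everyone else's rate on them is $v_k$, and each has arrival mean $(1-\eps)v_jn/m$. Write $(j_i,k_i)$ and $\ell_i$ for the type and gap of expert $i$. By \eqref{eqn:own}, $\lambda=(1-\eps)\lambda^*$.

If each expert serves only her own topics, their total queue length $Y$ satisfies $E[\Delta(Y^2)]\leq3-\eps Y$. This gives $B\leq3n/\eps$.

{\em Experts must usually pick their own topics.} Consider a Scoring scheduler with $B\leq\eps m/4$. Call a request {\em lone} in a slot if its queue has length one. Let $\pi_i$ be the probability, given the past and the chosen distributions, that the top request of expert $i$ is a lone request that she owns. Averages below are limits of expected time averages. We take them along a sequence of horizons $T$ on which they converge and $E|Q(T+1)|$ is bounded, which exists since $B<\infty$. Along it, departure rates equal arrival rates.

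Let $\bar\pi_i$ be the average of $\pi_i$. Let $o_i$ be the average number of other experts whose top request is owned by $i$. Let $c_i$ be the rate of departures from her queues in slots when they have length at least two. Then
\[
(1-\eps)v_{j_i}\leq v_{j_i}\bar\pi_i+v_{k_i}o_i+c_i,\qquad\sum_i(\bar\pi_i+o_i)\leq n.
\]
The first inequality gives $o_i\geq2^{\ell_i/L}(1-\bar\pi_i)-2\eps-2c_i$. Substituting in the second,
\begin{equation}
\sum_i(2^{\ell_i/L}-1)(1-\bar\pi_i)\leq2\eps n+2\sum_ic_i. \label{eqn:waste}
\end{equation}
Call an arrival {\em late} if its queue was nonempty at the start of that slot. Late arrivals occur at rate at most $Bn/m$. In a busy period of a queue, every request but the first is late. So a busy period that ever holds two requests contains at most twice as many requests as late ones. Hence $\sum_ic_i\leq2Bn/m\leq\eps n/2$.

Now \eqref{eqn:waste} gives $\sum_i\ell_i(1-\bar\pi_i)\leq3\eps Ln/\ln2<n/512$. By Markov's inequality, the event
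\begin{equation}
\sum_i\ell_i(1-\pi_i)\leq n/256 \label{eqn:efficient}
\end{equation}
has average probability at least $1/2$. Fix a slot in which it holds. We show that $|Q|$ is large in that slot.

{\em Most pairs of levels are good.} Call expert $i$ {\em focused} if $\pi_i\geq3/4$. Call a pair {\em good} if at least half of its $n_\ell$ experts are focused, and {\em bad} otherwise. A bad pair contributes at least $\ell n_\ell/8\geq n/(32L\ell)$ to \eqref{eqn:efficient}. Thus
\begin{equation}
\sum_{(j,k)\mbox{\scriptsize\ bad}}\frac1{k-j}\leq\frac L8. \label{eqn:bad}
\end{equation}
In particular, some pair is good, and so more than two lone requests are waiting.

{\em A good pair separates two score distributions.} We may assume the scores are continuous. Indeed, let $F$ be the average of the finitely many distributions $F_{v_j,N}$ with $1\leq N\leq|Q|$. Replace each score $s$ by an independent uniform point of $[F(s-),F(s)]$. This makes the distributions continuous, preserves strict order almost surely, and breaks ties uniformly.

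Let $N_i$ be the number of lone requests owned by $i$. Let $H_j$ be the probability that a lone request, seen at rate $v_j$, scores above a threshold $\theta$. By continuity, we can choose $\theta$ so that
\[
\sum_iN_iH_{k_i}=2.
\]
Fewer than $2n^{1/4}$ terms of this sum exceed $n^{-1/4}$. So every good pair $(j,k)$ has a focused expert $i$ with $N_iH_k\leq n^{-1/4}$. The terms for the other owners add up to at least $1$. Hence, with probability at least $1-1/e$, she scores some other owner's lone request above $\theta$. It follows that $3/4\leq\pi_i\leq N_iH_j+1/e$, and so $N_iH_j\geq1/3$. With $R=n^{1/4}/3>1$, every good pair therefore satisfies
\begin{equation}
H_j\geq RH_k\qquad\mbox{and}\qquad H_j\geq1/(3|Q|). \label{eqn:step}
\end{equation}

{\em Chaining the levels.} This step borrows an argument from monotonicity testing \cite{ergun}. Call a level {\em clean} if the bad pairs containing it contribute less than $1/2$ to \eqref{eqn:bad}. At least $L/2$ levels are clean.

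Let $j<k$ be clean, with gap $\ell$. Fewer than $\ell/2$ of the pairs $(j,l)$ with $j<l\leq k$ are bad, and the same holds for the pairs $(l,k)$ with $j\leq l<k$. Suppose $(j,k)$ were bad, and each $l$ strictly between them made $(j,l)$ or $(l,k)$ bad. Then the two counts would add up to at least $\ell+1$, a contradiction. So $j$ is joined to $k$ by one good pair or by two consecutive good pairs. In either case, \eqref{eqn:step} holds for $(j,k)$.

Applying this along the clean levels in order gives $1\geq R^{L/2-2}/(3|Q|)$. Since \eqref{eqn:efficient} holds at least half of the time, $B\geq R^{L/2-2}/6$. This is at least $n^{c/\eps}$ for suitable $c$ and $\eps_0$.
\end{proofof}

For the parameters of Theorem \ref{thm:lower}, the best worst-case backlog of a Scoring scheduler thus lies between $\min\{\eps m/4,n^{c/\eps}\}$ and $\min\{4nm/\eps,n^{C/\eps}\}$. So the Greedy bound can be improved by at most a factor $16n/\eps^2$ within this class as long as $m\leq n^{c/\eps}$. For unbounded $m$, volunteers are optimal in the class up to the constant in the exponent. The lower bound does not cover rules that use topic labels, expert identities or request ages. Nor does it cover the Online Arrival scheduler of \cite{negi}, which compares different experts' rates on the same request.

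\section{Conclusions}

We showed that volunteers with fresh, independent errors achieve the coordination capacity of every forum exactly when the error tail is rapidly varying, and we found their capacity under power-law tails. We also showed that, in the worst case, a Scoring scheduler must accept a backlog that is linear in the number of topics or exponential in $1/\eps$. Our volunteers reconsider their choice in every slot. It remains to study errors that persist for each request, and volunteers who work on a request until it is answered.

\end{document}
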